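# Quantum-Limited Phase Retrieval with a Linear Number of Beam Splitters

Claude

*Autonomous unpublished manuscript*

## Abstract

A hologram measures a coherent field of $N$ modes at the quantum limit, a mean square error of $N$, with a fixed number of beam splitters per mode. Reference-free measurements can also approach this limit for all fields, but the known designs need optical networks of superlinear size. Here we show that linear size is enough. Order $N/\varepsilon$ beam splitters are necessary and sufficient to bring the worst-case Cramér–Rao bound within a factor $1+\varepsilon$ of the quantum limit. We also give a fixed network of $O(N)$ beam splitters and an $O(N\log N)$ algorithm whose error is at most $(1+\varepsilon)N$ for every field carrying at least $N^{1+\delta}$ photons, for any fixed $\varepsilon,\delta>0$. No initial guess or assumption on the shape of the field is needed. The networks pass a little of the light through a multiscale erasure code, whose brightest outputs serve as the reference. Groups of bounded size cannot achieve this performance, however many are measured.

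## Introduction

A photodetector responds to intensity, so the phase of a field must be inferred from interference. In holography each mode interferes with a known reference, and the hardware grows in proportion to the number of pixels. In phase retrieval the modes interfere only with one another. Brady, Schulz and Wang [1] proposed a generic reference-free sensor, built from small interferometers, that would do for coherent fields what the focal plane array does for images. They showed that the Cramér–Rao bound on the mean square error (MSE) is at least $N$ and that holography attains this value. They also argued that measuring all groups of $L$ modes approaches it for Gaussian random fields, and came within 10% of it in simulations with $O(N\log N)$ measurements.

A generic sensor must work for whatever field arrives. If only two pixels are illuminated, their light must meet at a detector, whichever two they are. It is not evident that a fixed amount of hardware per pixel can meet this requirement with almost no loss of precision. The contributions of this paper are:

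1. to show that the smallest network within a factor $1+\varepsilon$ of the quantum limit for all fields has $\Theta(N/\varepsilon)$ beam splitters;
2. to attain this precision at finite photon number, with linear hardware and nearly linear computation; and
3. to show that neither bounded groups nor uniformly conditioned measurements can give such a sensor.

The closest statistical results come from quantum state estimation. A continuous covariant measurement is optimal at every pure state [2], but no finite measurement is exactly Fisher symmetric at every pure state [3]. Projective 3-designs are optimal within a constant factor [4], as are five random bases [5, 6]. Xiao, Yang and Zhu [6] reach a factor $1+\varepsilon$ with $O(\varepsilon^{-2}\log(1/\varepsilon))$ Haar-random bases, each of which takes order $N^2$ beam splitters. These results bound the Fisher information from below in every direction, which is stronger than bounding the MSE. We show that any such guarantee requires at least order $N\log N$ beam splitters. Simpler few-qubit protocols are known, but their guarantee for all states uses a state-dependent measurement and loses a factor of order $\log N$ [7].

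Interference along the edges of an expander graph was introduced to phase retrieval by Alexeev, Bandeira, Fickus and Mixon [8], who precede it with a dense random transformation. We use their idea of retaining a bright, well-connected subgraph. Yismaw et al. [9] propagate phases over a graph and refine them by least squares, as we do in one step of our estimator.

Our other ingredients come from coding theory. Frames that tolerate adversarial erasures were studied by Fickus and Mixon [10]. We build one using the recursion of Spielman's linear-time codes [11] and the real expander codes of Guruswami, Lee and Wigderson [12]. The frame need not be well conditioned. We show that its small singular values are too few to affect the total error, and that this property passes to Poisson phase retrieval for arbitrary fields.

## Networks and Fisher Information

This section states the results, proves the lower bounds and develops the three components from which the sensors are built.

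A *network* acts on $N$ waveguides carrying $x\in\mathbb C^N$ and on any number of waveguides carrying vacuum. It consists of $G$ beam splitters, each an arbitrary $2\times2$ unitary on two waveguides. Its *depth* is the number of layers of disjoint beam splitters. All outputs are detected, giving independent counts

$$d_m\sim\operatorname{Poisson}(|y_m|^2),\qquad y=Ax,\qquad A^\dagger A=I .$$

We delete the zero rows of $A$ and denote the others by $a_1^\dagger,\dots,a_M^\dagger$. A beam splitter adds at most one nonzero row, so $M\le N+G$. The mean photon number is $\bar K=\|x\|^2$. With $j=\sqrt{-1}$, the error of an estimate is

$$\operatorname{MSE}(x)=\mathbb E\min_\phi\|\hat x-e^{j\phi}x\|^2 .$$

A star denotes complex conjugation, $\|\cdot\|_F$ the Frobenius norm, and $\lesssim$ an inequality up to a constant independent of $N$ and $x$.

### Cramér–Rao Lower Bound

Call $x$ *regular* if every $y_m\ne0$. This excludes only finitely many hyperplanes. For regular $x$, put $u_m=y_m/|y_m|$. As in [1], the Fisher information in the direction $h\in\mathbb C^N\cong\mathbb R^{2N}$ is $2F(h)$, where

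$$F(h)=2\sum_m\big[\operatorname{Re}(u_m^*a_m^\dagger h)\big]^2=\|h\|^2+\operatorname{Re}(h^\dagger Ch^*),\qquad C=\sum_m u_m^2\,a_ma_m^T. \tag{1}$$

If $s_1\ge\dots\ge s_N$ are the singular values of the symmetric matrix $C$, the eigenvalues $f_1\le\dots\le f_{2N}$ of $F$ are the numbers $1\pm s_k$. The global phase direction $jx$ gives $f_1=0$ and $s_1=1$. Removing this direction leaves the Cramér–Rao bound

$$\operatorname{CRLB}(x)=\frac12\sum_{k=2}^{2N}\frac1{f_k}=N-\frac34+\sum_{k=2}^N\frac{s_k^2}{1-s_k^2}. \tag{2}$$

**Result 1.** *There is an absolute constant $c_0$ with the following property. For $0<\varepsilon\le1/4$ and $N\ge N_0(\varepsilon)$, some network with at most $c_0N/\varepsilon$ beam splitters and depth at most $c_0\log N$ satisfies*

$$\operatorname{CRLB}(x)\le(1+\varepsilon)N\quad\text{for every regular }x. \tag{3}$$

*Every network satisfying (3) has at least $N/(4\varepsilon)$ beam splitters and depth at least $\frac12\log_2N$.*

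**Result 2.** *Fix $\varepsilon,\delta>0$. For all sufficiently large $N$ there are a network with $O(N)$ beam splitters and depth $O(\log N)$, and an estimator using $O(N\log N)$ elementary operations on real numbers, such that*

$$\operatorname{MSE}(x)\le(1+\varepsilon)N\quad\text{for every }x\text{ with }\|x\|^2\ge N^{1+\delta}.$$

*The implied constants depend only on $\varepsilon$ and $\delta$. The field need not be regular.*

**Result 3.** *(a) If each row of $A$ has at most $L\ge2$ nonzero entries, then, for any number of detectors,*

$$\sup_{x\ \mathrm{regular}}\operatorname{CRLB}(x)\ge\frac{(N-1)\ln N}{2(L-1)}.$$

*(b) If $f_2\ge c>0$ at every regular field, then $G\ge(c/16-o(1))N\log_2N$.*

### Limits on Network Design

We first prove the lower bounds in Results 1 and 3.

*Size.* Let $x$ be a standard complex Gaussian vector. The Gaussian phase covariance formula [13], also used in [1], shows that $\mathbb E[u_m^2(u_l^*)^2]$ is a nonnegative multiple of $(a_m^\dagger a_l)^2$. Every term of

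$$\mathbb E\|C\|_F^2=\sum_{m,l}\mathbb E[u_m^2(u_l^*)^2]\,(a_l^\dagger a_m)^2$$

is therefore nonnegative. The diagonal terms sum to $\sum_m\|a_m\|^4\ge N^2/M$. By (2), some regular field has $\operatorname{CRLB}\ge N-7/4+N^2/M$. For $N\ge2/\varepsilon$, condition (3) forces $M\ge N/(2\varepsilon)$, so $G\ge M-N\ge N/(4\varepsilon)$.

*Depth.* Write $P_{mn}=|A_{mn}|^2$, and let $e_n$ be the coordinate vectors. Take regular fields tending to $e_n+e_r$, with $n\neq r$, along which all $u_m$ converge. In the limit, $\operatorname{Re}[ju_m^*(A_{mn}+A_{mr})]=0$ for every $m$. Evaluating (1) at $h=j(e_n-e_r)/\sqrt2$ gives

$$\inf_x f_2\le4\sum_m\min(P_{mn},P_{mr}). \tag{4}$$

Under (3) the left side is positive, so every two modes share a detector. At depth $t$, a mode reaches at most $2^t$ detectors and a detector sees at most $2^t$ modes. Hence $4^t\ge N$.

*Uniform conditioning.* We use Ailon's matrix entropy [14]. Suppose $f_2\ge c$ at all regular fields. At most $\sqrt N$ detectors have $P_{mn}>N^{-1/2}$, and each row of $P$ sums to at most one. Averaging (4) over $r\ne n$ shows that the other detectors receive at least $c/4-\sqrt N/(N-1)$ of the light of mode $n$. Thus

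$$-\sum_{m,n}P_{mn}\log_2P_{mn}\ge(c/8-o(1))N\log_2N .$$

This entropy is zero at the input. A beam splitter on rows $m,m'$ preserves $P_{mn}+P_{m'n}$ and raises the entropy of column $n$ by at most that amount. It raises the total by at most 2, which proves Result 3(b).

*Bounded groups.* Choose a uniformly random ordering $\pi$ of the modes and independent uniform phases $\phi_k$. Put $x_{\pi(k)}=t^ke^{j\phi_k}$. As $t\to0$, these fields become regular and $F$ converges to a form $F_0$ in which each $u_m$ is determined by the earliest mode that detector $m$ sees.

Let $h_k=je^{j\phi_k}e_{\pi(k)}$. Detector $m$ contributes nothing to $F_0(h_k)$ if $\pi(k)$ is its earliest mode. Otherwise its contribution, averaged over $\phi_k$, is $P_{m,\pi(k)}$. A union bound over the other modes at the detector gives

$$\mathbb EF_0(h_k)\le\frac{(L-1)(k-1)}{N-1}.$$

The $h_k$ are orthonormal and $F_0(h_1)=0$, so the limit of (2) is at least $\frac12\sum_{k\ge2}1/F_0(h_k)$. Jensen's inequality and $\sum_{k<N}1/k\ge\ln N$ prove Result 3(a).

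### Holographic Measurement without a Reference

Our constructions use two standard facts. First, a unitary on $p$ waveguides can be built from $O(p^2)$ beam splitters [15]. So can a contraction $B$ with $O(p)$ inputs and outputs, by appending the rows $(I-B^\dagger B)^{1/2}$. These surplus outputs go to detectors.

Second, for each even $D\ge4$ and all large $\nu$, there is a $D$-regular graph on $\nu$ vertices whose nontrivial adjacency eigenvalues have modulus at most $\lambda=3\sqrt D$ [16]. We call it an *expander*. Decomposing the indicator of a set of $t\nu$ vertices into constant and mean-zero parts shows that

$$\begin{gathered}\text{its average induced degree is within }\lambda\text{ of }tD,\\ \text{and at most }\lambda^2\nu/(D^2t)\text{ vertices have no neighbor in it.}\end{gathered} \tag{5}$$

Our first component is the *pair sensor*. Fix $0<\eta<1/4$ and an expander with $\lambda\le\eta D/8$. Each vertex $i$ carries an amplitude $w_i$, which is split into $D+2$ equal parts. Two parts are detected directly. On each edge $il$, one part from each end is combined into the four outputs

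$$\frac{w_i+j^qw_l}{2\sqrt{D+2}},\qquad q=0,1,2,3.$$

From their counts form $Z_{il}=(D+2)\sum_qj^qd_q$. With $\mu_i=|w_i|^2$,

$$\mathbb EZ_{il}=w_iw_l^*,\qquad \mathbb E|Z_{il}-w_iw_l^*|^2=(D+2)(\mu_i+\mu_l). \tag{6}$$

Any set $H$ of $\lceil\eta\nu\rceil$ vertices contains a well-connected *core*. By (5), $H$ spans at least $7\eta D|H|/16$ edges. Repeatedly deleting vertices of degree below $\eta D/4$ cannot remove all these edges, so it leaves a nonempty set $H'$ of minimum degree at least $\eta D/4$. The Laplacian of $H'$ is at least $\eta D/4-\lambda\ge\eta D/8$ on mean-zero functions, and (5) gives $|H'|\ge\eta\nu/8$.

Let $S$ consist of the vertices $i\notin H$ that have a neighbor in $H'$, and choose one such neighbor $l(i)$ for each. By (5) again, $S$ omits at most $2\eta\nu$ vertices when $\nu$ is large.

Suppose now that the pair sensor receives $w=Ex$, where $E$ is any linear map and $x$ is regular. *We claim that there are such a set $S$ and a real-linear functional $\theta$, depending on $x$, for which*

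$$F(h)\gtrsim\big\|\big(E(h-j\theta(h)x)\big)_S\big\|^2\quad\text{for all }h. \tag{7}$$

*The constant depends only on $\eta$.* Up to this constant, the lack of a reference costs only a global phase and a small set of erasures.

To prove (7), let $H$ be the $\lceil\eta\nu\rceil$ brightest vertices. Write $(Eh)_i=w_i(r_i+j\theta_i)$ with $r_i,\theta_i$ real. If $w_i=0$, regularity implies that row $i$ of $E$ vanishes, and we take $r_i=\theta_i=0$. The direct detectors contribute a constant times $\mu_ir_i^2$ to $F(h)$.

By Cauchy–Schwarz, the information on an edge is at least the squared modulus of the derivative of $\mathbb EZ_{il}$ divided by the variance in (6). This is at least a constant times $\min(\mu_i,\mu_l)(\theta_i-\theta_l)^2$.

Let $\tau=\min_{l\in H}\mu_l$, and let $\theta$ be the mean of the $\theta_l$ over $H'$. The Laplacian bound gives $\tau\sum_{l\in H'}(\theta_l-\theta)^2\lesssim F(h)$. For $i\in S$ we have $\mu_i\le\tau\le\mu_{l(i)}$, and

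$$|(Eh)_i-j\theta w_i|^2\le\mu_ir_i^2+2\mu_i(\theta_i-\theta_{l(i)})^2+2\tau(\theta_{l(i)}-\theta)^2 .$$

Each core vertex is chosen at most $D$ times, so summing over $S$ proves (7).

### Multiscale Coding

The second component repairs the erasures. Write $E_S$ for the rows of $E$ in $S$, and $\sigma_k$ for the $k$th largest singular value.

*For each $0<\alpha\le1/4$ there is an $\eta>0$ such that, for every large power of two $n$, some contraction $E:\mathbb C^n\to\mathbb C^{4n}$ has the following properties. It uses $O(n)$ beam splitters in depth $O(\log n)$. Whenever $S$ omits at most $8\eta n$ outputs, there is a matrix $R$ with*

$$RE_S=I,\qquad \sigma_k(R)^2\lesssim(n/k)^\alpha\quad(1\le k\le n). \tag{8}$$

*Given $S$, one can apply $R$ in $O(n\log n)$ operations.*

We construct $E$ in three steps and then describe the decoder.

*A small code.* There is an absolute $\beta>0$ such that, for every large multiple $\Delta$ of 4, some contraction $U:\mathbb C^\Delta\to\mathbb C^{\Delta/4}$ satisfies

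$$\|v\|^2\le451\,\|(v,Uv)_{\rm kept}\|^2 \tag{9}$$

after any erasure of at most $\beta\Delta$ coordinates.

To see this, divide a real standard Gaussian matrix by $3\sqrt\Delta$. For $p\ge q$, the singular values of a $p\times q$ standard Gaussian matrix lie within $\sqrt q+t$ of $\sqrt p$, except with probability $2e^{-t^2/2}$ [17]. Take $t=\sqrt\Delta/10$. There are at most $(5e/4\beta)^{\beta\Delta}$ erasure patterns. For small $\beta$, a union bound gives a contraction $U$ whose submatrix on the kept rows and erased columns always has least singular value at least $1/15$. Then $\|v_{\rm erased}\|\le15(\|(Uv)_{\rm kept}\|+\|v_{\rm kept}\|)$, which implies (9).

*One scale.* Put $\kappa=902$ and $\Lambda=2(8\kappa^2)^{1/\alpha}$. Choose a large power of two $\Delta$ with $3/\sqrt\Delta\le\beta/(2\Lambda)$. For powers of two $n$ above a fixed power of two $n_0$, place $v\in\mathbb C^n$ on the edges of a $\Delta$-regular expander. Apply $U/\sqrt2$ to the edges at each vertex. This defines a contraction $B_n:\mathbb C^n\to\mathbb C^{n/2}$ with $O(n)$ beam splitters and constant depth.

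Suppose $e\le\beta^2n/(2\Lambda)$ coordinates of $(v,B_nv)$ are erased. Call a vertex bad if more than $\beta\Delta$ of its edge values and outputs are erased. There are at most $2e/(\beta\Delta)$ bad vertices. At every other vertex, (9) recovers all incident edges by least squares. By (5), the number of edges with two bad ends is at most

$$\frac{e^2}{\beta^2n}+\frac{3e}{\beta\sqrt\Delta}\le\frac e\Lambda. \tag{10}$$

The linear map recovering the other edges has squared norm at most $2\cdot451=\kappa$. The essential point is that $\kappa$ does not depend on $\Lambda$.

*All scales.* Set $E_{n_0}v=(v/\sqrt2,0)\in\mathbb C^{4n_0}$. Following [11], define

$$E_nv=\Big(\frac v{\sqrt2},\ \frac w2,\ \frac{B_{2n}w}2\Big),\qquad w=E_{n/2}B_nv. \tag{11}$$

The scalar factors are those of balanced beam splitters, so $E=E_n$ is a contraction. Each stage adds $O(n)$ beam splitters and constant depth to a copy of $E_{n/2}$. This gives the stated size and depth.

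*Decoding.* Choose $\eta$ with $16\eta\le\beta^2/(2\Lambda)$ and $8\eta n_0<1$. Put $e_0=8\eta n$ and $\ell_*=\log_2(n/n_0)$. For an input $h$, let $v^\ell$ and $w^\ell$ be the input and output of $E_{n/2^\ell}$ in (11). Thus $v^0=h$ and $v^{\ell+1}=Bv^\ell$, where we omit the subscript of $B$.

Call a linear function of $h$ *$(e,Q)$-readable* if, outside a fixed set of at most $e$ coordinates, it is obtained from $E_Sh$ by a linear map of squared norm at most $Q$. Concatenation adds both parameters. By (10), if $(v,Bv)$ is $(e,Q)$-readable and $e\le\beta^2\dim(v)/(2\Lambda)$, then $v$ is $(e/\Lambda,\kappa Q)$-readable. Our choice of $\eta$ ensures this condition in every use below.

The vector $w^0$ is $(e_0,1)$-readable. Applying the rule to the last two parts of (11) shows inductively that $w^\ell$ is $(e_0\Lambda^{-\ell},(4\kappa)^\ell)$-readable. The first part of (11) then gives the case $s=0$ of the following statement: for $\ell+s\le\ell_*$,

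$$v^\ell\ \text{ is }\ \big(e_0\Lambda^{-\ell}(2/\Lambda)^s,\ 2(4\kappa)^\ell(8\kappa^2)^s\big)\text{-readable}. \tag{12}$$

To pass from $s$ to $s+1$, concatenate $v^\ell$ and $v^{\ell+1}$. This multiplies the two parameters by at most $2$ and $8\kappa$. One more application of the rule proves (12).

In particular, after $s$ rounds we have read all but $e_0(8\kappa^2)^{-s/\alpha}$ coordinates of $h$. At $s=\ell_*$ this number is at most $e_02^{-\ell_*}=8\eta n_0<1$. Define $R$ by reading each coordinate in the first round in which it is available. Then $RE_S=I$, and each round costs $O(n)$ operations over all scales.

Given $k$, take the least $s$ with $e_0(8\kappa^2)^{-s/\alpha}<k$. Fewer than $k$ rows of $R$ belong to later rounds. The remaining rows form a matrix of squared norm at most $\sum_{s'\le s}2(8\kappa^2)^{s'}\lesssim(n/k)^\alpha$. This proves (8).

Now pad $x$ with vacuum to a power of two $n<2N$, apply $E$, and send the $\nu=4n$ outputs to a pair sensor. We call this network the *backbone*. Equations (7) and (8) give $F(h)\gtrsim(k/n)^\alpha\|h\|^2$ when $\theta(h)=0$ and $E_Sh$ is orthogonal to the first $k-1$ right singular vectors of $R$. These are at most $2k-1$ real conditions. By the min–max principle, the backbone satisfies

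$$f_k\gtrsim(k/N)^\alpha\qquad(2\le k\le N) \tag{13}$$

at every regular field.

### Balancing the Quadratures

The third component makes $\|C\|_F$ small. For an isometry $A$ with $p$ columns, let $\Phi$ have columns $a_m\otimes a_m/\|a_m\|$, and put $\rho(A)=\|\Phi\|^2$. Applying $\Phi$ to the vector $(u_m^2\|a_m\|)_m$ gives

$$\Big\|\sum_mu_m^2a_ma_m^T\Big\|_F^2\le\rho(A)\,p\qquad\text{whenever all }|u_m|\le1. \tag{14}$$

We have $\rho(A\otimes A')=\rho(A)\rho(A')$. Also $\rho(A)\le1$, because $\Phi\Phi^\dagger\preceq\sum_ma_ma_m^\dagger\otimes I=I$.

For odd $p$, let $W_p$ stack the identity and the unitary Fourier matrix, each divided by $\sqrt2$. The entrywise square of the Fourier matrix is $p^{-1/2}$ times a unitary. Computing $\Phi^\dagger\Phi$ therefore gives $\rho(W_p)=(1+p^{-1/2})/2$.

For $b=2^t$, put $p_i=(2i+1)^4$ and $W=W_{p_1}\otimes\cdots\otimes W_{p_t}$. This is a stack of $b$ unitaries, each divided by $\sqrt b$, on $L_b=\prod_ip_i$ modes. It satisfies

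$$\rho(W)=\frac1b\prod_{i\le t}\Big(1+\frac1{(2i+1)^2}\Big)\le\frac2b. \tag{15}$$

Apply the factors in decreasing order of $i$. Factor $i$ acts on $2^{t-i}L_b$ waveguides at a cost of $O(p_i)$ beam splitters per waveguide. Since $\sum_i2^{-i}p_i$ converges, $W$ costs $O(b)$ beam splitters per input mode.

## Measurement Systems

We now assemble these components into the networks of Results 1 and 2.

### A Network of Optimal Size

All implied constants in this subsection are absolute. Let $b$ be a large power of two, and let $Kv=(v,Uv)/\sqrt2$ be the code (9) in dimension $b$. Encode a $b\times b$ array $X$ as $KXK^T$. If at most $\beta^2b^2$ entries are erased, at most $\beta b$ rows lose more than $\beta b$ entries. Decoding the other rows and then the columns recovers $X$ by a map of bounded norm.

Follow this encoder by a pair sensor with $2\eta(5/4)^2=\beta^2$. Call the resulting isometry, including its surplus outputs, $A_1$. It has $b^2$ inputs, $O(b^2)$ outputs and $O(b^3)$ beam splitters. By (7), its information in any direction is at least a constant times the squared distance from that direction to the real line spanned by $jX$.

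For $N\ge b^2L_b$, pad the field to a multiple $N'\le2N$ of $b^2L_b$, and set

$$A_{\rm main}=I\otimes A_1\otimes W .$$

If the copies of $A_1$ act first, this takes $O(bN)$ beam splitters, at a depth that depends only on $b$. Equations (14) and (15) give $\|C_{\rm main}\|_F^2\le4N/b$.

For the analysis we may let $W$ act first. Then $F_{\rm main}$ is an average of $b$ forms. In each, a unitary image of the field is divided into $N'/b^2$ arrays, which are measured by $A_1$. Each form therefore dominates a constant times the identity minus a real projection of rank at most $N'/b^2$. Averaging gives $F_{\rm main}\gtrsim I-P$ with $P\succeq0$ and $\operatorname{tr}P\le2N/b^2$. Fewer than $4N/b^2$ eigenvalues of $P$ exceed $1/2$, so the main network has

$$f_k\gtrsim1\qquad(k>4N/b^2). \tag{16}$$

Send a fraction $\gamma=b^{-1/2}$ of every mode to the backbone with $\alpha=1/4$, and the rest to the main network. Both $F$ and $C$ are the corresponding weighted averages. Hence

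$$\|C\|_F\le2\sqrt{N/b}+\gamma\sqrt N=3\sqrt{N/b}.$$

In (2) we have $1-s_k^2\ge f_k$. Using (16) for large $k$ and (13) for small $k$,

$$\operatorname{CRLB}(x)-N\lesssim\|C\|_F^2+\frac1\gamma\sum_{k\le4N/b^2}\Big(\frac Nk\Big)^{1/4}\lesssim\frac Nb+\frac{N}{\gamma\, b^{3/2}}\lesssim\frac Nb .$$

Taking $b$ to be a sufficiently large power of two of order $1/\varepsilon$ completes the proof of Result 1.

### Estimation from Finitely Many Photons

The Cramér–Rao bound is local, and it need not describe the error in parts of the field that hold few photons. To prove Result 2 we use the backbone twice: it supplies a first estimate, and a second copy of its encoder carries bright light to the dim parts of the field.

We may assume $\delta\le1$. Set $\alpha=\delta/4$. We will choose a small $\gamma$, a large even $D'$ and a small $\zeta\le1/D'$, in that order. Throughout, $o(\cdot)$ is uniform over $\bar K\ge N^{1+\delta}$ as $N\to\infty$ with these parameters fixed.

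*The network.* Split the light into fractions $1-2\gamma$, $\gamma$ and $\gamma$. The first part is the *signal*. The second enters the backbone, whose pair sensor receives $w=\sqrt\gamma Ex$. The third enters another encoder and produces a second copy of $w$.

For a power of two $L$, divide the padded signal into cells of $L$ modes and the second copy of $w$ into cells of $4L$ modes. Index both families by the vertices of a $D'$-regular expander. A *block* receives one signal cell and a $1/D'$ share of the light in each neighboring code cell. It has $p=(1+4D')L$ modes. Write $z=\Gamma x$ for all the block inputs, so that $\Gamma$ is a contraction.

Each block is measured by an isometry $V$ with three properties:

- the left side of (14) is at most $\zeta p$ for all phases;
- every row has squared norm at most $\zeta/p$;
- any $p$ rows are linearly independent.

Such a $V$ exists for a sufficiently large constant $L$. Restrict $I\otimes W$, with $b\ge8/\zeta$ and at most $2p$ columns, to $p$ columns. Then split every row into many equal copies. By (14) and (15), the first two properties hold with a factor 2 to spare. A small generic perturbation, followed by $V\mapsto V(V^\dagger V)^{-1/2}$, gives the third.

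By compactness there is a $c_V>0$ such that, for any input, fewer than $p$ outputs have modulus below $c_V$ times the input norm. We call these outputs *weak* and the others *strong*. The whole network has $O(N)$ beam splitters and depth $O(\log N)$.

*Choosing the reference.* Let $\tau$ be the $\lceil\eta\nu\rceil$th largest $\mu_i=|w_i|^2$. Erasing the $\lceil\eta\nu\rceil$ brightest outputs in (8) gives $\gamma\bar K\lesssim n^\alpha\nu\tau$. Therefore

$$\tau\gtrsim\bar KN^{-1-\alpha}\ge\max\big(N^{3\delta/4},\bar K^{3\delta/8}\big). \tag{17}$$

Put $\omega=\tau^{1/16}$. Call a count $d$ *typical* if $|d-\mathbb Ed|\le\omega(\sqrt{\mathbb Ed}+1)$, and let $\mathcal G$ be the event that every count in the pair sensor is typical. Bernstein's inequality and (17) give $\Pr(\mathcal G^c)=O(Ne^{-\omega/4})\le\bar K^{-4}$ for large $N$.

The estimator takes $H$ to be the $\lceil\eta\nu\rceil$ vertices with the largest counts at their first direct detectors. It then forms the core $H'$, the set $S$ and the decoder $R$. If these counts are typical, then for large $N$

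$$\mu_l\ge\tau/2\quad(l\in H),\qquad\mu_i\le2\tau\quad(i\notin H). \tag{18}$$

Until the last step we condition on any typical values of these counts. This fixes $H$, $H'$, $S$ and $R$ and leaves the other counts independent.

*The first estimate.* Let $I_l$ be $D+2$ times the second direct count at $l$. For core edges, core vertices and $i\in S$, respectively, define errors $\xi$ by

$$Z_{ll'}=w_lw_{l'}^*\Big(1+\frac{\xi_{ll'}}{\sqrt\tau}\Big),\qquad I_l=\mu_l\Big(1+\frac{\xi_l}{\sqrt\tau}\Big),\qquad Z_{i,l(i)}=w_{l(i)}^*(w_i+\xi_i).$$

These errors use disjoint sets of detectors, so they are independent. By (6), (18) and the Poisson moment formulas, they have mean zero and bounded fourth moments. On $\mathcal G$ they are $O(\omega)$.

Let $\nabla$ be the oriented incidence matrix of the core. The matrix $\Psi=I-\nabla^T\nabla/(2D)$ is stochastic and has norm at most $1-\eta/16$ on mean-zero functions. Some power $\Psi^t$ with $t=O(\log N)$ is thus entrywise positive, so the core has diameter $O(\log N)$.

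Obtain initial phases $\varphi^0$ by summing the measured differences $\arg Z_{ll'}$ along a breadth-first tree. On $\mathcal G$, the angular errors are

$$\vartheta_{ll'}=\arg(1+\xi_{ll'}/\sqrt\tau)=\operatorname{Im}\xi_{ll'}/\sqrt\tau+O(\omega^2/\tau).$$

Thus $\varphi^0=\psi+T\vartheta$, where $T$ sums along tree paths and $\psi$ represents the true phases up to a common constant. Let $\Omega_{ll'}$ be the branch of $\arg Z_{ll'}$ nearest to $\varphi^0_l-\varphi^0_{l'}$. Since $\omega\log N/\sqrt\tau=o(1)$, we have $\Omega=\nabla\psi+\vartheta$ on $\mathcal G$.

Starting from $\varphi^0$, perform $t$ steps of

$$\varphi\leftarrow\varphi-\nabla^T(\nabla\varphi-\Omega)/(2D).$$

The resulting error is $\varphi-\psi=\big(\Psi^tT+\sum_{s<t}\Psi^s\nabla^T/(2D)\big)\vartheta$. After subtracting its mean, write it as $\Theta\vartheta$. If $t$ is a sufficiently large multiple of $\log N$, the term containing $T$ is negligible. The operator norm of $\Theta$ is then $O(1)$ in the Euclidean norm and $O(\log N)$ in the maximum norm.

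For $i\in S$ and $l=l(i)$, set $\hat w_i=Z_{il}e^{j\varphi_l}/\sqrt{I_l}$. All later operations commute with a common phase, so we remove that phase in the analysis. On $\mathcal G$, since $|w_i|\le\sqrt{2\tau}$,

$$\begin{aligned}\hat w_i&=(w_i+\xi_i)\,e^{j(\Theta\vartheta)_l}\,(1+\xi_l/\sqrt\tau)^{-1/2}\\&=w_i+\Big[\xi_i+\frac{w_i}{\sqrt\tau}\Big(j(\Theta\operatorname{Im}\xi)_l-\frac{\xi_l}2\Big)\Big]+O\Big(\frac{\omega^2\log^2N}{\sqrt\tau}\Big).\end{aligned} \tag{19}$$

Let $\tilde x$ be the first $N$ coordinates of $R\hat w/\sqrt\gamma$. On $\mathcal G$ we have $\tilde x=x+e+r$, where $e$ comes from the bracket in (19). By (8) and (17),

$$\|r\|^2\lesssim N^{1+\alpha}\tau^{-3/4}\log^4N=o(N). \tag{20}$$

The bracket is defined whether or not $\mathcal G$ occurs, and it is the image of the independent errors $\xi$ under a real-linear map of bounded norm. The real covariance matrix of $e$ therefore has Frobenius norm $\lesssim(\sum_k\sigma_k(R)^4)^{1/2}\lesssim\sqrt N$. For any fixed real-linear contraction $X$ and any $\|a\|\le1$, it follows that

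$$\mathbb E\|Xe\|^2\lesssim\|X\|_F\sqrt N,\qquad\mathbb E|a^\dagger e|^4\lesssim\sigma_1(R)^4\lesssim N^{2\alpha}. \tag{21}$$

The first bound is Cauchy–Schwarz for the trace. The second follows by expanding the fourth moment of an independent centered sum. Their constants depend only on $\gamma$ and $\delta$.

*One correction.* Call a block *lit* if it receives a code mode in $H$. At least a fraction $\eta$ of the code cells meet $H$, so by (5) at most a fraction $9/(\eta D')$ of the blocks are unlit. By (18), every strong output of a lit block has $|y_m|^2\ge c_V^2\tau/(2D')$.

Put $\tilde z=\Gamma\tilde x$. In unlit blocks take $\hat z=\tilde z$. In each lit block, let $a_m^\dagger$ now denote the rows of $V$, and take one Gerchberg–Saxton step [18] of twice the usual length:

$$\hat z=\tilde z+2\sum_ma_m\tilde u_m\big(\sqrt{d_m}-|\tilde y_m|\big),\qquad\tilde y=V\tilde z. \tag{22}$$

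Here $\tilde u_m=\tilde y_m/|\tilde y_m|$, or zero if $\tilde y_m=0$. Let $\hat x$ be the $N$ signal coordinates of $\hat z$, divided by $\sqrt{1-2\gamma}$.

To analyze (22), put $g=\tilde z-z$, $t_m=a_m^\dagger g$ and $\chi_m=\sqrt{d_m}-|y_m|$. Take $u_m=1$ if $y_m=0$. The triangle inequality and Taylor's theorem give

$$\tilde u_m(|y_m|-|\tilde y_m|)=-u_m\operatorname{Re}(u_m^*t_m)+q_m,\qquad|q_m|\lesssim\min\big(|t_m|,\,|t_m|^2/|y_m|\big).$$

Since $2u_m\operatorname{Re}(u_m^*t_m)=t_m+u_m^2t_m^*$, the error on the lit blocks is

$$\hat z-z=-Cg^*+2\sum_ma_mq_m+2\sum_ma_m\tilde u_m\chi_m. \tag{23}$$

Here $C$ is a fixed block-diagonal contraction with $\|C\|_F^2\lesssim\zeta D'N$. On $\mathcal G$ we have $g=\Gamma(e+r)$. We divide the error in the signal coordinates into five parts and bound the expected squared norm of each on $\mathcal G$.

1. The unlit blocks contain $O(N/D')$ signal coordinates. By (20) and (21), they contribute $O(N/\sqrt{D'})+o(N)$.

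2. By the same bounds, $Cg^*$ contributes $O(N\sqrt{\zeta D'})+o(N)$.

3. The weak rows form a block-diagonal matrix of squared norm at most $\zeta$. There are $O(D'N)$ of them, $\mathbb E\chi_m^2\le1$, and $\sum_m|q_m|^2\lesssim\|g\|^2$. Their terms in (23) contribute $O(\zeta D'N)$.

4. At a strong output, comparing the two summands of $t_m$ gives
$$|q_m|^2\lesssim|a_m^\dagger\Gamma r|^2+|a_m^\dagger\Gamma e|^4/|y_m|^2 .$$
By (17), $N^{2\alpha}/\tau=o(1)$. Equations (20) and (21) show that these terms contribute $o(N)$.

5. At strong outputs the $\chi_m$ are independent of one another and of the backbone counts. The Poisson means tend uniformly to infinity, so $\mathbb E\chi_m=o(1)$ and $\operatorname{Var}\chi_m=1/4+o(1)$. If $\Pi$ projects onto the signal coordinates, these terms contribute at most
$$(1+o(1))\sum_m\|\Pi a_m\|^2+o(N)\le(1+o(1))N .$$

These bounds are uniform in the typical counts on which we conditioned. Minkowski's inequality now gives

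$$\Big(\mathbb E\Big[\mathbf 1_{\mathcal G}\min_\phi\|\hat x-e^{j\phi}x\|^2\Big]\Big)^{1/2}\le\sqrt{\frac N{1-2\gamma}}\Big(1+O\big(D'^{-1/4}+(\zeta D')^{1/4}\big)+o(1)\Big).$$

The implied constant depends only on $\gamma$ and $\delta$. Choosing $\gamma$, $D'$ and $\zeta$ in turn makes the square of the right side at most $(1+\varepsilon/2)N$ for large $N$.

*Atypical counts.* If any earlier operation is undefined, set $\hat x=0$. Finally, project $\hat x$ onto the ball of radius $2\sqrt{d_{\rm tot}}$, where $d_{\rm tot}\sim\operatorname{Poisson}(\bar K)$ is the total count. When $d_{\rm tot}\ge\bar K/4$, the ball contains every $e^{j\phi}x$, and the projection cannot increase the error. The probability that this condition or $\mathcal G$ fails is at most $2\bar K^{-4}$. The squared error never exceeds $2\bar K+8d_{\rm tot}$, so by Cauchy–Schwarz these events add $O(1/\bar K)$ to the MSE.

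Sorting the counts, refining the phases and applying $R$ each take $O(N\log N)$ operations. The other steps take $O(N)$. This proves Result 2.

## Discussion

A fixed passive sensor can approach holographic precision for arbitrary coherent fields, with no reference and a bounded amount of hardware per pixel. Almost all of the light is measured in groups of bounded size, as proposed in [1]. Result 3(a) shows that such groups alone are insufficient, and a small amount of light sent through a multiscale code supplies what they lack. Result 3(b) shows that some weakly measured directions are unavoidable at linear size. Equation (13) makes them rare enough to be harmless.

These results establish scaling laws. The constants are very large, and the model assumes lossless components and free waveguide crossings, so we do not propose the networks for fabrication as they stand. Result 2 also leaves two questions open. We have not shown that its network can have the optimal dependence on $\varepsilon$ found in Result 1, and we do not know how far the requirement of $N^\delta$ photons per mode can be lowered at linear size.
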